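# Superiorization with nonsummable perturbations: The critical step sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose**: To determine how slowly the step sizes of superiorization may decay if the perturbed algorithm is to be certain of producing a constraints-compatible output. The resilience theorem of Herman, Garduño, Davidi and Censor requires them to be summable.

**Methods**: A perturbed sequence that never produces an output must escape to infinity along directions that are separated from the convex hull of its later directions. We bound how many such directions fit into $\mathbb R^J$ and construct examples that match the bound. Neither bounded iterates nor an error bound for the solution set is assumed.

**Results**: We prove a theorem on nonexpansive operators that contains the earlier one and allows the first $k$ step sizes to add up to $o(\sqrt k\,(\log k/\log\log k)^{1/J})$. For nonsummable step sizes, obtaining an output requires a link between the operator and the proximity function, and we show that the link cannot be omitted. For a class of descent algorithms that includes gradient and projection methods, we find the exact threshold. If $g$ is positive and nondecreasing, the step sizes $g(k)/\sqrt k$ are tolerated by all descent algorithms in $\mathbb R^J$, $J\ge2$, if and only if $\sum_k 1/(k\,g(k)^J)=\infty$.

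**Conclusions**: The critical step sizes are $k^{-1/2}(\log k)^{1/J}$. The exponent $1/J$ is best possible in both results.

## I. Introduction

Superiorization alternates the steps of an algorithm that seeks constraints-compatibility with perturbations that reduce an optimization criterion. Its justification is that the perturbed algorithm still reaches a sufficiently compatible point. Herman, Garduño, Davidi and Censor [1, Theorem 1] proved this for boundedly convergent nonexpansive algorithms with uniformly continuous proximity functions, provided that the step sizes $\beta_k$ of the perturbations are summable.

Summability limits what steering can achieve. For a nonexpansive algorithm, the perturbed sequence always remains within the total length of the perturbations from the unperturbed one. It is therefore natural to ask how much larger the perturbations can be.

That summable errors preserve the convergence of nonexpansive iterations goes back to Butnariu, Reich and Zaslavski [2]. Later resilience theorems, such as those of Censor and Zaslavski [3], Bargetz, Reich and Zalas [4] and Barshad and Censor [5, 6], cover wider classes of algorithms but retain summability. Pustylnik, Reich and Zaslavski [7] showed that it is necessary for convergence in general. Producing an output, however, does not require convergence.

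Nonsummable errors have also been studied. Bravo, Cominetti and Pavez-Signé [8] obtain rates for the fixed-point residual of Krasnosel'skii–Mann iterations, under the assumption that the operator values along the sequence are bounded. The closest result known to us that needs no such assumption is due to Schmidt, Le Roux and Bach [9, Proposition 1]. For proximal-gradient methods whose first $k$ gradient errors have total size $B_k\ge1$, it bounds the best objective gap by $O(B_k^2/k)$. This settles the range $B_k=o(\sqrt k)$, and the same type of calculation yields our positive results in that range.

The contribution of this paper begins where that calculation stops. No dimension-free argument can handle $\beta_k=1/\sqrt k$, since these step sizes can defeat the gradient method in Hilbert space. We show that they are tolerated in $\mathbb R^J$, and we determine how much further one can go.

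Three familiar geometric ideas enter the proofs. The use of mean width as a potential for nested convex sets is due to Manselli and Pucci [10]. Caps of depth $\delta$ and width $\sqrt\delta$ are standard in the approximation of convex bodies; see Dudley [11]. Convex counterexamples built from many thin layers appear in the work of Bolte, Daniilidis, Ley and Mazet [12].

Section II gives the definitions and describes the results, Section III applies them to specific algorithms, and Section IV discusses what remains open. The theorems are stated formally and proved in the Appendix.

## II. Perturbation Resilience Beyond Summability

### A. Problems, algorithms and outputs

We use the framework of [1]. Every statement concerns one problem $T$ at a time, so we omit $T$ from the notation. We are given nonempty sets $\Omega\subseteq\Delta\subseteq\mathbb R^J$, a *proximity function* $\mathcal Pr:\Omega\to\mathbb R_+$ and an operator $\mathbf P:\Delta\to\Omega$. We assume that $J\ge2$; a one-dimensional problem can be regarded as lying in the plane.

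For a sequence $R=(x^k)$ in $\Omega$, the *output* $O(\varepsilon,R)$ is the first $x^k$ with $\mathcal Pr(x^k)\le\varepsilon$, if there is one. We call $\varepsilon$ *attainable* if $O(\varepsilon,(\mathbf P^kx)_k)$ is defined for every $x\in\Omega$. The algorithm is *boundedly convergent* if all these sequences converge in $\Omega$ and $\mathcal Pr$ is bounded on the set of their limits.

### B. Tolerated step sizes

Let $(\beta_k)_{k\ge0}$ be nonnegative numbers and put
$$B_k=1+\beta_0+\dots+\beta_k .$$
A *perturbed sequence* is a sequence $R=(x^k)$ in $\Omega$ such that, for some bounded sequence $(v^k)$,
$$y^k=x^k+\beta_kv^k\in\Delta,\qquad x^{k+1}=\mathbf Py^k\qquad(k\ge0).\tag{1}$$
We say that $\mathbf P$ *tolerates* $(\beta_k)$ if $O(\varepsilon',R)$ is defined for every perturbed sequence $R$ and every $\varepsilon'$ that exceeds an attainable number.

Strong perturbation resilience, as defined in [1], means that an attainable number exists and that all summable step sizes are tolerated. Theorem 1 of [1] derives it from the following hypothesis.

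**(H)** $\mathbf P$ is nonexpansive and boundedly convergent, and $\mathcal Pr$ is uniformly continuous.

### C. Nonexpansive algorithms

A point $z\in\mathbb R^J$ is *attractive* [13] if $\|\mathbf Py-z\|\le\|y-z\|$ for all $y\in\Delta$. Every fixed point of a nonexpansive operator is attractive. For an attractive $z$ and a positive integer $m$, define the *gain*
$$G_{m,z}(y)=\|y-z\|^2-\|\mathbf P^my-z\|^2\ge0 .$$
We say that $\mathcal Pr$ is *linked* to $\mathbf P$ on a set $Y\subseteq\Delta$ if, for every $\varepsilon'$ that exceeds an attainable number, there are an attractive $z$, an $m\ge1$ and a $c>0$ such that
$$y\in Y\ \text{ and }\ \mathcal Pr(\mathbf Py)>\varepsilon'\quad\Longrightarrow\quad G_{m,z}(y)\ge c .$$
Informally, the algorithm makes definite progress as long as its result is not compatible enough.

Our first result (Theorem 1) concerns step sizes for which
$$B_k=o\!\left(\sqrt k\,\Big(\frac{\log k}{\log\log k}\Big)^{1/J}\right).\tag{2}$$
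**For every nonexpansive operator and all step sizes satisfying (2), every gain has lower limit zero along $(y^k)$. Hence the output is defined whenever $\mathcal Pr$ is linked to $\mathbf P$ on a set that contains the $y^k$.**

Under (H) the link holds on every bounded set, and summable perturbations keep $(y^k)$ bounded. Thus Theorem 1 of [1] is the case of bounded $B_k$. If the link holds on all of $\Delta$, then all step sizes satisfying (2) are tolerated.

### D. Descent algorithms and the exact threshold

We call $\mathbf P$ a *descent algorithm* if $\Omega$ and $\mathcal Pr$ are convex and, for every $\varepsilon'>\inf_\Omega\mathcal Pr$, there are $\eta>\inf_\Omega\mathcal Pr$ and $c>0$ such that
$$\|\mathbf Py-w\|^2\le\|y-w\|^2-c\,\mathcal Pr(\mathbf Py)\tag{3}$$
whenever $y\in\Delta$, $w\in\Omega$, $\mathcal Pr(\mathbf Py)>\varepsilon'$ and $\mathcal Pr(w)\le\eta$. No part of (H) is required. In particular, $\mathbf P$ need not be continuous or have a fixed point, and the infimum need not be zero or attained.

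Our second result (Theorem 2) is the following. **Every descent algorithm tolerates all step sizes for which**
$$\sum_{k\ge1}\frac1k\left(\frac{\sqrt k}{B_k}\right)^{J}=\infty .\tag{4}$$

Suppose now that $\beta_k=g(k)/\sqrt k$ for $k\ge1$, where $g$ is positive and nondecreasing. Then $B_k=O(\sqrt k\,g(k))$, so (4) follows from
$$\sum_{k\ge1}\frac1{k\,g(k)^J}=\infty .\tag{5}$$
When (5) fails, Theorem 3 provides a descent algorithm in $\mathbb R^J$ that does not tolerate $(\beta_k)$. **Thus (5) is necessary and sufficient.** For example, $k^{-1/2}(\log(k+2))^s$ is tolerated by all descent algorithms exactly when $s\le1/J$.

The algorithm of Theorem 3 also satisfies (H) and is linked on $\mathbb R^J$. Therefore the exponent $1/J$ in (2) cannot be increased either.

### E. The superiorized version of an algorithm

The Superiorized Version of Algorithm $\mathbf P$ in [1, Section II.E] draws its step sizes from a summable sequence $(\gamma_\ell)$. The argument given there for the termination of its inner loop uses only that $\gamma_\ell\to0$. The resulting sequence has the form (1), with $\beta_k=\gamma_\ell$ for some $\ell\ge k$.

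We may therefore take $\gamma_\ell=a/\sqrt{\ell+1}$ with any $a>0$. Then $B_k=O(\sqrt k)$, so both (2) and (4) hold. For a descent algorithm, or a nonexpansive algorithm that is linked on $\Delta$, the guarantee of an output is retained for every optimization criterion and every choice of nonascending vectors.

## III. Illustrative Examples

An operator $\mathbf U$ on $\mathbb R^J$ is *averaged* if, for some $\kappa>0$ and all $x,y$,
$$\|\mathbf Ux-\mathbf Uy\|^2\le\|x-y\|^2-\kappa\|(x-\mathbf Ux)-(y-\mathbf Uy)\|^2 .$$
It is *firmly nonexpansive* if this holds with $\kappa=1$. We use the following standard facts [14].

- Projections onto closed convex sets, and convex combinations of them, are firmly nonexpansive.
- So is $\mathbf I-\lambda\nabla f$, if $f$ is convex, $\nabla f$ is $\Lambda$-Lipschitz and $0<\lambda\le1/\Lambda$.
- Compositions of averaged operators are averaged.
- The iterates of an averaged operator that has a fixed point converge to a fixed point. For alternating projections onto two intersecting closed convex sets, the limit lies in both.

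### A. Block-iterative reconstruction from noisy data

If $\mathbf P$ is averaged and $z$ is a fixed point, then
$$G_{1,z}(y)\ge\kappa\|y-\mathbf Py\|^2\ge\kappa\|\mathbf Py-\mathbf P^2y\|^2 .\tag{6}$$
So the proximity function $\|x-\mathbf Px\|$ is linked on $\mathbb R^J$ to every such operator.

Now consider the algorithm $\mathbf R$ of [1], with the proximity function $Res(x)=\|b-Ax\|$ and arbitrary, possibly inconsistent, data. Its operator is a composition of averages of projections onto hyperplanes, followed by the projection onto $\Omega=\mathbb R^J_+$. Each factor is firmly nonexpansive and has a fixed point. (For an average of projections, take a least-squares solution.) A finite composition of such operators satisfies $\inf_y\|y-\mathbf Ry\|=0$ [15].

The map $\mathbf I-\mathbf R$ is affine on each of finitely many polyhedra that cover $\mathbb R^J$. Their images are closed, so $\mathbf R$ has a fixed point, and $\|y-\mathbf Ry\|$ is bounded away from zero on the polyhedra that contain none. On the others we use Hoffman's theorem [16], which bounds the distance to a nonempty polyhedron by a multiple of the violation of its defining inequalities. It shows that $y$ is within $C\|y-\mathbf Ry\|$ of a fixed point.

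By (6), a sufficiently small gain therefore forces $y$, and hence $\mathbf Ry$, to be close to a fixed point. Fixed points satisfy $Res\le\varepsilon$ for every attainable $\varepsilon$, and $Res$ is Lipschitz. So $Res$ is linked to $\mathbf R$ on $\mathbb R^J$.

### B. Gradient and projection methods

Let $\Omega$ be closed and convex and let $\mathcal Pr$ be convex. Suppose that, for some $r\ge1$, $\mathcal Pr^r$ is the restriction to $\Omega$ of a convex function $f$ on $\mathbb R^J$ with $\Lambda$-Lipschitz gradient. Let $\mathbf Py$ be the projection of $y-\lambda\nabla f(y)$ onto $\Omega$, where $0<\lambda\le1/\Lambda$. By [17, Lemma 2.3],
$$\|\mathbf Py-w\|^2\le\|y-w\|^2-2\lambda\big(f(\mathbf Py)-f(w)\big)\qquad(y\in\mathbb R^J,\ w\in\Omega).\tag{7}$$
For any $\eta$ strictly between $\inf\mathcal Pr$ and $\varepsilon'$, this gives (3) with $c=2\lambda(\varepsilon'^r-\eta^r)/\varepsilon'$. Hence $\mathbf P$ is a descent algorithm. This covers the projected Landweber method and simultaneous projections onto convex sets, whether or not the constraints are consistent.

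Next, let finitely many closed convex sets have a common point. Denote the projections onto them by $\Pi_i$ and the distances to them by $d_i$, and put $\mathcal Pr=(\sum_id_i^2)^{1/2}$ on $\mathbb R^J$. Let $\mathbf U$ be built from relaxed projections $\mathbf I+\lambda(\Pi_i-\mathbf I)$, $0<\lambda<2$, by finitely many compositions and convex combinations with positive weights. If $I(\mathbf U)$ is the set of indices used, then there are $a,b>0$ such that, for all $y,w$,
$$\|\mathbf Uy-w\|^2\le\|y-w\|^2-a\Big(\|\mathbf Uy-y\|^2+\sum_{i\in I(\mathbf U)}d_i(y)^2\Big)+b\,\mathcal Pr(w)^2 .\tag{8}$$
For one relaxed projection, this follows by Young's inequality from
$$\|\mathbf Uy-w\|^2\le\|y-w\|^2-\lambda(2-\lambda)d_i(y)^2+2\lambda d_i(y)d_i(w).$$
Inequality (8) passes to convex combinations by convexity of the squared norm. It passes to compositions by the triangle inequality and $|d_i(y)-d_i(\mathbf Uy)|\le\|\mathbf Uy-y\|$.

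If every set is used, the expression in large parentheses is at least a fixed positive multiple of $\mathcal Pr(\mathbf Uy)^2$. So (3) holds for small $\eta$. Thus sequential, block-iterative and string-averaging projection methods for consistent constraints are descent algorithms, with no regularity assumption on the sets.

### C. Why a link is needed

In the spirit of the examples in [7], we show that (H) alone does not ensure tolerance of any nonsummable sequence. Suppose that $\sum\beta_k=\infty$. For $n\ge1$, let $K_n$ be the number of $k$ with $\beta_0+\dots+\beta_k<n$, and let $\Pi_n$ be the projection onto $H_n=\{(s,t)\in\mathbb R^2:s\le t/n\}$. Define
$$\mathbf P=\mathbf I+\sum_{n\ge1}a_n(\Pi_n-\mathbf I),\qquad a_n=\frac{2^{-n-1}}{K_n+1},\qquad\mathcal Pr(s,t)=\max\{s,0\}.$$
This operator is firmly nonexpansive. Since $\langle y-\mathbf Py,y\rangle=\sum_na_n\operatorname{dist}(y,H_n)^2$, its fixed points form the set $\bigcap_nH_n$, on which $\mathcal Pr=0$. So (H) holds and all positive numbers are attainable.

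Take $x^0=(1,0)$ and $v^k=(0,1)$. The operator never increases $s$ or decreases $t$. Hence $y^k\notin H_n$ for at most $K_n$ values of $k$, and always $\operatorname{dist}(y^k,H_n)\le1$. The total decrease of $s$ is thus at most $\sum_na_nK_n\le1/2$, and $\mathcal Pr(x^k)\ge1/2$ for all $k$.

## IV. Discussion and Conclusions

We have extended the resilience theorem of [1] from perturbations of finite total length to perturbations whose total length grows faster than $\sqrt k$. For descent algorithms and regular step sizes, the series (5) decides exactly what is tolerated. In imaging, $J$ is so large that the logarithmic factor is negligible. The practical conclusion is that every multiple of $1/\sqrt k$ is admissible, while no slower power of $k$ is admissible in general.

Like the theorem of [1], our results guarantee an output. They assert neither convergence of the iterates nor a decrease of the optimization criterion. The thresholds refer to classes of algorithms, and an individual algorithm may tolerate more.

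Two gaps remain. For general linked nonexpansive algorithms, the step sizes $k^{-1/2}(\log k)^s$ are tolerated when $s<1/J$ and need not be when $s>1/J$; we have not decided the case $s=1/J$. For alternating projections onto two intersecting convex sets in $\mathbb R^J$, $J\ge3$, Theorems 2 and 3(b) place the critical $s$ between $1/J$ and $1/(J-1)$.

## Appendix

### Counting separated directions

**Lemma.** Let $(u_i)$ and $(\nu_i)$ be finite or infinite sequences of unit vectors in $\mathbb R^J$ such that $\delta_i=\langle\nu_i,u_i\rangle>0$ and $\langle\nu_i,u_j\rangle\le\delta_i/2$ for all $j>i$. Then $\sum_i\delta_i^{J/2}\le C_J$, where $C_J$ depends only on $J$.

**Proof.** Let $\varphi_i(w)=\max\{0,\sup_{j\ge i}\langle w,u_j\rangle\}$, so that $\|w\|\ge\varphi_i(w)\ge\varphi_{i+1}(w)\ge0$. Fix $i$, put $\delta=\delta_i$, and write $u_i=\sqrt{1-\delta^2}\,a+\delta\nu_i$ with a unit vector $a\perp\nu_i$. Consider the points
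$$w=sa+t\nu_i+r,\qquad1\le s\le2,\quad6\le t\le7,\quad r\perp a,\nu_i,\quad\|r\|^2\le\delta .$$
They satisfy $\|w\|\le8$ and fill a volume $\omega\delta^{(J-2)/2}$, where $\omega$ is the volume of the unit ball of $\mathbb R^{J-2}$ (and $\omega=1$ if $J=2$). For these points and for $j>i$,
$$\langle w,u_j\rangle\le\|sa+r\|+\frac{t\delta}2\le s+\frac\delta2+\frac{t\delta}2,\qquad\langle w,u_i\rangle\ge s-2\delta+t\delta .$$
Hence $\varphi_i(w)-\varphi_{i+1}(w)\ge\delta/2$. Integrating and summing over $i$ gives
$$\frac\omega2\sum_i\delta_i^{J/2}\le\int_{\|w\|\le8}\|w\|\,dw.\qquad\square$$

### Resilience of nonexpansive algorithms

**Theorem 1.** Let $\mathbf P$ be nonexpansive and let $R$ be a perturbed sequence (1) whose step sizes satisfy (2).

(a) For every attractive $z$ and every $m\ge1$, $\liminf_kG_{m,z}(y^k)=0$.

(b) If $\mathcal Pr$ is linked to $\mathbf P$ on a set containing all $y^k$, then $O(\varepsilon',R)$ is defined for every $\varepsilon'$ that exceeds an attainable number.

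(c) Under (H), an attainable number exists and $\mathcal Pr$ is linked to $\mathbf P$ on every bounded subset of $\Delta$. In particular, (H) implies strong perturbation resilience.

**Proof.** Part (b) follows at once from (a). Suppose that (a) fails, so that $G_{m,z}(y^k)\ge c>0$ for all $k\ge k_0$. Nonexpansiveness gives, by induction as in [1],
$$\|y^{l+m}-\mathbf P^my^l\|\le\sum_{i=l+1}^{l+m}\beta_i\|v^i\| .$$
Put $\mathbf Q=\mathbf P^m$, rename $y^{k_0+km}$ as $y^k$, move $z$ to the origin and rescale the space by $c^{-1/2}$. Define
$$e^k=y^{k+1}-\mathbf Qy^k,\qquad S_k=\|y^0\|+\sum_{l<k}\|e^l\|,$$
$$q(x,y)=\langle x,y\rangle-\langle\mathbf Qx,\mathbf Qy\rangle,\qquad D(x)=q(x,x).$$
Then $D(y^k)\ge1$ and $\|\mathbf Qy^k\|\le\|y^k\|\le S_k$ for all $k$, and $S_k$ satisfies the bound in (2). Nonexpansiveness of $\mathbf Q$ means that
$$2q(x,y)\le D(x)+D(y).\tag{9}$$
We derive a contradiction in four steps. Throughout, $n$ is a sufficiently large integer and $r_j=n^{7j}$ for $1\le j\le n$.

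*Step 1: Stretches with small perturbations.* Since $S_k=o(k)$, we can choose $k_j\ge0$ that maximizes $S_k-k/(30r_j)$. We call the indices from $k_j$ to $k_j+3r_j^2$ the $j$th *stretch*. Maximality gives
$$S_{k_j+3r_j^2}-S_{k_j}\le r_j/10\tag{10}$$
and $S_{k_j}\ge k_j/(30r_j)$.

There is a $C$ such that $S_k\le Ck^{2/3}$ for $k\ge1$. If $k_j\ge1$, it follows that $k_j\le K:=(30Cr_n)^3$ and that $S_{k_j}\le30r_jS_{k_j}^2/k_j$. Put
$$M=1+S_0+30\max_{1\le k\le K}S_k^2/k .$$
Then, whether or not $k_j=0$,
$$\|y^k\|\le Mr_j\quad\text{on the $j$th stretch}.\tag{11}$$
Since $\log K/\log\log K\sim21n$, condition (2) yields
$$M=o(n^{2/J}).\tag{12}$$
In particular, $M\le n$.

*Step 2: Aligning the stretches.* Choose $\theta_1,\dots,\theta_n$ independently, with $\theta_j$ uniformly distributed on $\{0,\dots,r_j^2-1\}$. Put
$$s_j=k_j+\theta_1+\dots+\theta_j,\qquad a_j(t)=y^{s_j+t},\qquad e_j(t)=e^{s_j+t}.$$
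For $0\le t\le r_j^2$, the index $s_j+t$ lies in the $j$th stretch.

Fix $j\le l$ and $0\le t<r_j^2$, and condition on all the random variables except $\theta_j$. As $\theta_j$ runs through its values, the indices $k=s_j+t$ and $k'=s_l+t$ advance together. In the identity
$$q(y^k,y^{k'})=\langle y^k,y^{k'}\rangle-\langle y^{k+1},y^{k'+1}\rangle+\langle y^{k+1},e^{k'}\rangle+\langle e^k,\mathbf Qy^{k'}\rangle,$$
the first two terms therefore telescope. By (10) and (11), the sum over $\theta_j$ has absolute value at most $(2M^2+M/5)r_jr_l$. Dividing by $r_j^2$, we obtain
$$|\mathbb E\,q(a_j(t),a_l(t))|\le3M^2r_l/r_j .$$
By (9), $|q(x,y)|\le D(x)+D(y)-q(x,y)$. Using also the case $l=j$, and (10) once more, we get
$$\mathbb E\,D(a_j(t))\le3M^2,\qquad\mathbb E\,|q(a_j(t),a_l(t))|\le9M^2\frac{r_l}{r_j},\qquad\mathbb E\,\|e_j(t)\|\le\frac1{r_j}.$$
Consequently the quantity
$$X=\sum_{i=1}^n\sum_{t=0}^{r_i^2-1}\left[\sum_{j,l>i}\frac{|q(a_j(t),a_l(t))|}{r_jr_l}+\sum_{j>i}\frac{D(a_j(t))}{r_ir_j}+\sum_{j>i}\frac{\|e_j(t)\|}{r_j}\right]$$
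has expectation at most $9M^2n^{-11}+3M^2n^{-5}+n^{-12}\le13n^{-3}$. We fix values of the $\theta_j$ for which $X\le13n^{-3}$.

*Step 3: Separation.* We claim that, for every $i$,
$$\Big\|a_i(0)-\sum_{j>i}c_ja_j(0)\Big\|\ge\frac{r_i}4\quad\text{whenever }0\le c_j\le\frac{4Mr_i}{r_j}\text{ for all }j>i.\tag{13}$$
Write $r=r_i$ and
$$d(t)=a_i(t)-\sum_{j>i}c_ja_j(t),\qquad d'(t)=\mathbf Qa_i(t)-\sum_{j>i}c_j\mathbf Qa_j(t),$$
$$\zeta(t)=\sum_{j>i}c_jD(a_j(t))+\sum_{j,l>i}c_jc_l\,|q(a_j(t),a_l(t))| .$$
We have $\sum_jc_j\le8Mn^{-7}\le1/2$. Expanding the squares and applying (9) to the terms $q(a_i(t),a_j(t))$ gives
$$\|d(t)\|^2-\|d'(t)\|^2\ge\Big(1-\sum_jc_j\Big)D(a_i(t))-\zeta(t)\ge\frac12-\zeta(t).\tag{14}$$
For large $n$, the bound on $X$ and (10) give
$$\sum_{t<r^2}\zeta(t)\le16M^2r^2X\le\frac{r^2}{100},\qquad\sum_{t<r^2}\|d(t+1)-d'(t)\|\le\frac r{10}+4MrX\le\frac r8 .$$
For $0\le t\le r^2$, let
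$$V(t)=\Big(\|d(t)\|^2+\frac t2+\sum_{s=t}^{r^2-1}\zeta(s)\Big)^{1/2}.$$
By the triangle inequality and (14), $V(t+1)\le V(t)+\|d(t+1)-d'(t)\|$. Hence
$$\frac r{\sqrt2}\le V(r^2)\le V(0)+\frac r8\le\|d(0)\|+\frac r{10}+\frac r8,$$
which proves (13).

*Step 4: Counting.* Taking all $c_j=0$ in (13) shows that $\|a_i(0)\|\ge r_i/4$. Choose a set $I$ of at least $2^{-J}n$ indices for which the points $a_i(0)$ lie in one closed orthant.

For $i\in I$, let $w=\sum c_ja_j(0)$, with $c_j\ge0$, be the projection of $a_i(0)$ onto the convex cone generated by the $a_j(0)$ with $j\in I$, $j>i$. (For the largest $i$ this cone is $\{0\}$.) Since the generators lie in one orthant,
$$c_j\|a_j(0)\|\le\|w\|\le\|a_i(0)\|\le Mr_i .$$
Thus $c_j\le4Mr_i/r_j$, and (13) applies. The unit vector $\nu_i$ in the direction of $a_i(0)-w$ therefore satisfies
$$\langle\nu_i,a_i(0)\rangle=\|a_i(0)-w\|\ge r_i/4,\qquad\langle\nu_i,a_j(0)\rangle\le0\quad(j\in I,\ j>i).$$
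The Lemma, with $u_i=a_i(0)/\|a_i(0)\|$, gives $2^{-J}n\,(4M)^{-J/2}\le C_J$. For large $n$ this contradicts (12), and so (a) is proved.

We turn to (c). Under (H), any number larger than a bound for $\mathcal Pr$ on the limits is attainable, by continuity. The limits are fixed points, so the set $Z$ of attractive points is nonempty. It is convex, because $G_{1,z}(y)$ is affine in $z$.

Take $z$ in the relative interior of $Z$. For each $z'\in Z$ we can write $z=\tau z'+(1-\tau)z''$ with $z''\in Z$ and $0<\tau\le1$. Since gains are nonnegative and affine in the attractive point,
$$G_{m,z'}\le G_{m,z}/\tau\quad\text{for all }m.\tag{15}$$

Suppose that the link fails on a bounded set $Y$, for some $\varepsilon'>\varepsilon$ with $\varepsilon$ attainable. Then there are $y_n\in Y$ with $\mathcal Pr(\mathbf Py_n)>\varepsilon'$ and $G_{n,z}(y_n)<1/n$. Choose $\delta>0$ such that $\mathcal Pr$ differs by at most $\varepsilon'-\varepsilon$ at points within distance $\delta$ of each other. As $Y$ is bounded, there is a $y\in Y$ with $\|y_n-y\|\le\delta/3$ for infinitely many $n$.

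The limit $z'$ of $(\mathbf P^ky)$ is a fixed point, so $\mathcal Pr(z')\le\varepsilon$. Choose $m\ge1$ with $\|\mathbf P^my-z'\|\le\delta/3$. For those infinitely many $n$ that also satisfy $n\ge m$,
$$\|\mathbf Py_n-z'\|^2\le\|y_n-z'\|^2\le(2\delta/3)^2+G_{m,z'}(y_n)\le(2\delta/3)^2+G_{n,z'}(y_n).$$
By (15), the last term tends to zero. Hence $\mathcal Pr(\mathbf Py_n)\le\varepsilon'$ for some $n$, a contradiction.

Finally, summable step sizes satisfy (2), and for them $\|y^k-z\|\le\|x^0-z\|+\sum_l\beta_l\|v^l\|$ is bounded. So (b) shows that they are tolerated. $\square$

### The series test for descent algorithms

**Theorem 2.** Let $\mathbf P$ be a descent algorithm and let the step sizes satisfy (4). Then $O(\varepsilon',R)$ is defined for every perturbed sequence $R$ and every $\varepsilon'>\inf_\Omega\mathcal Pr$. In particular, $\mathbf P$ tolerates these step sizes.

**Proof.** Suppose that $p_k:=\mathcal Pr(x^k)>\varepsilon'$ for all $k$. Take $\eta$ and $c$ as in (3), and translate so that $0\in\Omega$ and $\mathcal Pr(0)<\eta$. Let $L$ be the closure of the convex set $\{w\in\Omega:\mathcal Pr(w)\le\eta\}$. Inequality (3) extends to all $w\in L$. With $w=0$ it gives, for some constant $C\ge2$,
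$$\|x^k\|\le\|x^0\|+\sum_{l<k}\beta_l\|v^l\|\le CB_k .\tag{16}$$

We first estimate the supporting hyperplanes of $L$. Call $(w,\nu)$ a *supporting pair* if $\|\nu\|=1$ and $w\in L$ maximizes $\langle\nu,\cdot\rangle$ on $L$. For such a pair, $0\le\langle\nu,w\rangle\le\|w\|$. For $i\ge1$, let $\alpha_i$ be the supremum of $\langle\nu,w\rangle$ over the supporting pairs with $2^{i-1}<\|w\|\le2^i$, or zero if there are none.

Whenever $\alpha_i>0$, select such a pair with $\langle\nu_i,w_i\rangle\ge\alpha_i/2$ and put $u_i=w_i/\|w_i\|$. Then $\langle\nu_i,u_i\rangle\ge\alpha_i/2^{i+1}$ and, for $j\ge i+2$,
$$\langle\nu_i,u_j\rangle\le\frac{\langle\nu_i,w_i\rangle}{\|w_j\|}\le\frac12\langle\nu_i,u_i\rangle .$$
The Lemma, applied separately to the even and the odd indices, shows that $\sum_i(\alpha_i/2^i)^{J/2}<\infty$. Let $A_i=\max\{1,\alpha_1,\dots,\alpha_i\}$. Since
$$(A_i/2^i)^{J/2}\le2^{-iJ/2}+\sum_{j\le i}2^{-(i-j)J/2}(\alpha_j/2^j)^{J/2},$$
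we also have
$$\sum_i(A_i/2^i)^{J/2}<\infty .\tag{17}$$

Next we follow the distances $d_k=\operatorname{dist}(x^k,L)$. Let $\theta=\min\{\varepsilon',\eta-\mathcal Pr(0)\}>0$. By convexity, $\theta x^k/p_k\in L$. Suppose that $\|x^k\|\le2^i$. If $d_k>0$, then the projection $w$ of $x^k$ onto $L$ and the vector $\nu=(x^k-w)/d_k$ form a supporting pair with $\|w\|\le2^i$. Hence
$$d_k\le\langle\nu,x^k\rangle\le\frac{p_k}\theta\langle\nu,w\rangle\le\frac{p_kA_i}\theta .$$
The resulting bound on $d_k$ holds trivially if $d_k=0$.

For $k\ge1$, applying (3) to $y^{k-1}$ and its projection onto $L$ gives
$$d_k^2+cp_k\le(d_{k-1}+\beta_{k-1}\|v^{k-1}\|)^2 .$$
Therefore
$$d_{k-1}-d_k+\beta_{k-1}\|v^{k-1}\|\ge\sqrt{d_k^2+cp_k}-d_k\ge\frac{cp_k}{2d_k+\sqrt{cp_k}}\ge\frac{c'}{A_i},\tag{18}$$
where $c'=c/(2/\theta+\sqrt{c/\varepsilon'})$.

If $CB_K\le2^i$, then (18) holds for $1\le k\le K$. Summing it and using (16) and $d_0\le\|x^0\|$, we obtain $K\le2^iA_i/c'$. Since $\sum_{k\le K}k^{J/2-1}\le K^{J/2}$, it follows that
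$$\sum_{k\ge1:\ 2^{i-1}<CB_k\le2^i}\frac{k^{J/2-1}}{B_k^J}\le\Big(\frac{2C}{2^i}\Big)^J\Big(\frac{2^iA_i}{c'}\Big)^{J/2}=\frac{(2C)^J}{c'^{J/2}}\Big(\frac{A_i}{2^i}\Big)^{J/2}.$$
Summing over $i\ge1$ and using (17) contradicts (4). $\square$

### Sharpness of the threshold

**Theorem 3.** Let $\beta_k=g(k)/\sqrt k$ for $k\ge1$, where $g$ is positive and nondecreasing and $\sum_k1/(k\,g(k)^J)<\infty$.

(a) There is a convex proximity function $f$ on $\Omega=\Delta=\mathbb R^J$ and a $\lambda>0$ such that $\mathbf P=\mathbf I-\lambda\nabla f$ satisfies (H), is linked on $\mathbb R^J$ and is a descent algorithm, but does not tolerate $(\beta_k)$.

(b) There are two intersecting closed convex sets in $\mathbb R^{J+1}$ for which the method of alternating projections, with $\mathcal Pr=(d_1^2+d_2^2)^{1/2}$, does not tolerate $(\beta_k)$.

**Proof.** A constant factor in $g$ can be absorbed into the $v^k$, so we assume that $g(1)\ge2$. Put $g_i=g(4^i)$ for $i\ge0$. By monotonicity, $\sum_ig_i^{-J}<\infty$. Below, $C$ denotes constants independent of $i$ and $k$.

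*Step 1: Layers of grid points.* We construct a list of triples $(p_i,h_i,N_i)$, $i\ge0$, in consecutive layers. A layer has a height $h$ and an integer $N\ge2$, which are the $h_i$ and $N_i$ of all its entries. Its points $p_i$ run once through the grid $\{0,1/N,\dots,1\}^{J-2}$ in back-and-forth order, from a corner to a corner, with consecutive points adjacent. For $J=2$ the grid is a single point.

The first layer has $h=0$ and $N=2$. The layer after one with parameters $h,N$ starts at the corner where that one ended and has height $h+N^{-2}$. If its first index is $i$, its integer is $N+1$ when $g_i\ge N+1$, and $N$ otherwise. Thus
$$N_i\le g_i,\qquad N_i\le N_{i+1}\le\tfrac32N_i .\tag{19}$$

The heights are bounded. Indeed, the layers after which $N$ increases contribute at most $\sum_{N\ge2}N^{-2}$ in total. In any other layer, all $(N+1)^{J-2}$ indices satisfy $g_i<N+1$. Its contribution $N^{-2}\le4(N+1)^{-2}$ is therefore at most four times the sum of $g_i^{-J}$ over the layer.

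Let $c_i=(p_i+p_{i+1})/2$, and define bounded sequences in $\mathbb R^{J-2}\times\mathbb R\times\mathbb R$ by
$$u_i=\big(p_i,\ \|p_i\|^2+h_i,\ 1\big),\qquad w_i=\big(2c_i,\ -1,\ h_{i+1}+N_{i+1}^{-2}-\|c_i\|^2\big).$$
Then $\langle w_i,u_j\rangle=h_{i+1}+N_{i+1}^{-2}-h_j-\|p_j-c_i\|^2$, and
$$\langle w_i,u_j\rangle\ge\tfrac34N_{i+1}^{-2}\quad(j=i,\,i+1),\qquad\langle w_i,u_j\rangle\le0\quad(j\ge i+2).\tag{20}$$
The first inequality holds because $h_j\le h_{i+1}$ and $\|p_j-c_i\|\le1/(2N_{i+1})$. For the second, there are two cases. If $j$ is in the layer of $i+1$, then $p_j$ is a grid point other than $p_i$ and $p_{i+1}$, so $\|p_j-c_i\|\ge1/N_{i+1}$. If $j$ is in a later layer, then $h_j\ge h_{i+1}+N_{i+1}^{-2}$.

*Step 2: The algorithm.* Put $\xi_i=2^iN_iu_i$ and $a_i=2^{-i}N_iw_i$. Let $H$ be the convex function with $H(0)=0$ and $H'(s)=\min\{1,\max\{0,s\}\}$, and define
$$f(x)=\sum_{j\ge0}H(\langle a_j,x\rangle).$$
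By (19), each of the numbers $2^{-j}N_j$ is at most $3/4$ of the preceding one. So $f$ is convex and Lipschitz, has a Lipschitz gradient, and attains its minimum $0$ at the origin.

Let $x$ lie on the segment $[\xi_i,\xi_{i+1}]$. By (19) and (20), $\langle a_i,x\rangle\ge1/3$, while $\langle a_j,x\rangle\le0$ for $j\le i-2$. Hence
$$f(x)\ge H(1/3)=\frac1{18},\qquad\|\nabla f(x)\|\le\sum_{j\ge\max\{0,i-1\}}\|a_j\|\le C2^{-i}N_i .\tag{21}$$

Choose $\lambda>0$ so small that $\nabla f$ is $(1/\lambda)$-Lipschitz and $\lambda\sup\|\nabla f\|^2\le1/36$. Then $\mathbf P=\mathbf I-\lambda\nabla f$ is firmly nonexpansive and its iterates converge to zeros of $f$. Thus (H) holds and every positive number is attainable. By (7), $\mathbf P$ is a descent algorithm and $G_{1,0}(y)\ge2\lambda f(\mathbf Py)$, which gives the link on $\mathbb R^J$.

*Step 3: The perturbed sequence.* For $4^i\le k\le4^{i+1}$, let $y^k$ move from $\xi_i$ to $\xi_{i+1}$ in equal steps. For $4^i\le k<4^{i+1}$, (19) and (21) give
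$$\|y^{k+1}-y^k\|+\|\nabla f(y^k)\|+\|\nabla f(y^{k+1})\|\le C2^{-i}N_i\le2C\min\{\beta_k,\beta_{k+1}\}.\tag{22}$$
Set $x^0=y^0=y^1$ and $x^{k+1}=\mathbf Py^k$ for $k\ge0$. Put $v^0=0$ and $v^k=(y^k-x^k)/\beta_k$ for $k\ge1$. By (22), the $v^k$ are bounded, so $(x^k)$ is a perturbed sequence. We have $f(x^0)\ge1/18$ and, by convexity,
$$f(x^{k+1})\ge f(y^k)-\lambda\|\nabla f(y^k)\|^2\ge\frac1{36}.$$
There is thus no output for any $\varepsilon'<1/36$, which proves (a).

*Step 4: Alternating projections.* For $j\ge i-1$ we have $\langle w_j,u_i\rangle\le h_{j+1}+N_{j+1}^{-2}-h_i\le(j+2-i)N_i^{-2}$. By (19),
$$\langle a_j,\xi_i\rangle\le2\,(3/4)^{j-i}(j+2-i).$$
The terms of $f(\xi_i)$ with $j\le i-2$ vanish. So the values $f(\xi_i)$ are bounded and, by convexity, so are the values $f(y^k)$.

Take as the two sets the epigraph of $f$ and the hyperplane $\mathbb R^J\times\{0\}$. Both contain the origin, so every positive number is attainable. The point
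$$\hat y^k=\big(y^k+f(y^k)\nabla f(y^k),\,0\big)$$
projects onto the epigraph at $(y^k,f(y^k))$, and this projects onto the hyperplane at $(y^k,0)$.

Put $\hat x^0=\hat y^1$ and $\hat x^k=(y^k,0)$ for $k\ge1$. By (22), $\|\hat y^{k+1}-\hat x^k\|\le C\beta_k$, so $(\hat x^k)$ is a perturbed sequence of alternating projections. Since $f$ is Lipschitz and $f(y^k)\ge1/18$, its distance to the epigraph is bounded away from zero. This proves (b). $\square$

In a Hilbert space with an orthonormal sequence $(u_i)$, the relations (20) hold with $w_i=u_i+u_{i+1}$ and $N_i=1$. Steps 2 and 3 then apply with $g\equiv1$. This gives the failure of the step sizes $1/\sqrt k$ in infinite dimensions that was mentioned in the Introduction.
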